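\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\hT}{\widehat T}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\clco}{\overline{co}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
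\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Zero Duality Gap Conditions Without the Additivity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bui, Burachik, Kruger and Yost proved that five conditions for zero duality gap in abstract convexity are equivalent, provided that the epigraphs of the conjugate functions satisfy an additivity assumption. We determine all finite dimensional spaces of abstract linear functions, on an arbitrary set, for which this assumption can be removed. They are described by two geometric conditions on the set of evaluation functionals. When this set is compact, the conditions say that it contains all its Radon points. When it is closed and has no isolated points, we obtain an explicit list. The proof rests on a structure theorem for closed subsets of $\R^d$ which contain their Radon points. As applications, we remove the assumption for several nonconvex models, and we show that the subdifferential sum rule fails for the space of quadratic forms on $\R^n$, $n\ge2$. This answers a question of the above authors.
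\end{abstract}

\noindent\textbf{AMS classification:} 52A01; 52A20; 49J52; 49N15; 90C26

\section{Introduction}

In \emph{abstract convexity}, a prescribed space $\LL$ of functions on a set $X$ takes the place of the linear functionals. Conjugates and $\eps$-subdifferentials are defined by the usual formulas, and the Fenchel--Moreau theorem remains true; see \cite{KutRub,Rub}. The calculus of sums is more delicate. For conventional lower semicontinuous convex functions with a common point in their domains, it rests on the identity
\begin{equation}\label{add}
\cl\Big(\sum_{i=1}^m\epi f_i^*\Big)=\epi\Big(\sum_{i=1}^m f_i\Big)^*,
\end{equation}
which can fail for abstract convex functions.

Borwein, Burachik and Yao \cite{BBY} showed that, in the conventional setting, a closedness property of $\eps$-subdifferentials is equivalent to zero duality gap for all linear perturbations of $\sum_i f_i$. Jeyakumar, Rubinov and Wu \cite{JRW} characterized the exact abstract sum rule by the version of \eqref{add} without closure. The main theorem of Bui, Burachik, Kruger and Yost \cite{BBKY}, quoted below as Theorem~\ref{old}, carries the result of \cite{BBY} over to abstract convexity, with \eqref{add} as an assumption. Outside the conventional setting, they verify the assumption for the space $\{ax^2:a\in\R\}$ on $\R$, and they ask about quadratic forms on $\R^n$. Further zero duality gap criteria and sum rules can be found in \cite{BS1,BS2,TB,DSU}. These impose conditions on the particular functions involved. To our knowledge, the spaces for which no additivity assumption is needed have not been characterized.

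We give such a characterization for all finite dimensional $\LL$, with no structure on $X$ (Theorem~\ref{main}). It is stated in terms of the set $S$ of evaluation functionals. If $S$ satisfies two geometric conditions, then the five properties in the theorem of \cite{BBKY} are equivalent for every finite family of abstract convex functions with a proper sum. If it does not, the equivalence already fails for two indicator functions. For compact $S$ the criterion is the following: whenever the convex hulls of two finite subsets of $S$ have exactly one common point, that point belongs to $S$.

We call sets with this property \emph{Radon-closed}. In the plane, they are the sets which are stable under taking crossing points of segments. The finite planar ones were classified by Eppstein (see the account in \cite{KK}). Klein and Kutz \cite{KK} and Gr\"une and Kamali \cite{GK} proved that the iterated crossing points of a finite planar set either form a finite set or are dense in some region. We need a related fact in every dimension (Theorem~\ref{structure}). Up to isolated points, a closed Radon-closed set consists of convex sets and subsets of lines, lying in independent flats.

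Section~\ref{S2} translates \eqref{add} into a statement about conventional convex envelopes. Section~\ref{S3} contains the geometry of Radon-closed sets. The main theorem is proved in Section~\ref{S4}. Section~\ref{S5} applies it to particular spaces and shows that the criterion is not sufficient for \eqref{add} in infinite dimensions. Section~\ref{S6} records what remains open.

\section{Preliminaries on Abstract Convexity}\label{S2}

\subsection{Conditions for Zero Duality Gap}

Let $X$ be a nonempty set and $\LL$ a vector space of real functions on $X$, with the topology of pointwise convergence. Put $\HH:=\LL+\R$. A function $f:X\to\R\cup\{+\infty\}$ is \emph{$\HH$-convex} if it is the supremum of a nonempty subset of $\HH$. For $l\in\LL$, $x\in X$ and $\eps\ge0$, set
\[
f^*(l):=\sup_X(l-f),\qquad
\partial_\eps f(x):=\{l\in\LL: f^*(l)+f(x)\le l(x)+\eps\}.
\]
We call $f_1,\dots,f_m$ $(m\ge2)$ an \emph{admissible family} if the $f_i$ are $\HH$-convex and $\bigcap_i\dom f_i\ne\emptyset$. For such a family we write
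\[
f:=\sum_{i=1}^mf_i,\qquad g:=f_1^*\square\cdots\square f_m^*,\qquad
\Sigma_\eps(x):=\bigcup_{\eps_i\ge0,\ \sum\eps_i=\eps}\ \sum_{i=1}^m\partial_{\eps_i}f_i(x),
\]
where $g(l)=\inf\{\sum_if_i^*(l_i):\sum_il_i=l\}$. The primal problem $\inf_Xf$ has value $-f^*(0)$, and its dual has value $-g(0)$. \emph{Zero duality gap} means that these values coincide.

\begin{theorem}[{\cite[Theorem 4.8]{BBKY}}]\label{old}
For an admissible family, consider the properties:
\begin{enumerate}
\item for some $K>1$, $\partial_\eps f(x)\subset\sum_i\partial_{K\eps}f_i(x)$ whenever $x\in\dom f$ and $\eps>0$;
\item for some $K>0$, $\cl\sum_i\partial_\eps f_i(x)\subset\sum_i\partial_{K\eps}f_i(x)$ whenever $x\in\dom f$ and $\eps>0$;
\item $\partial_\eps f(x)=\bigcap_{\eta>0}\Sigma_{\eps+\eta}(x)$ whenever $x\in X$ and $\eps\ge0$;
\item $f^*=g$;
\item $g$ is lower semicontinuous.
\end{enumerate}
Then \textup{(i)$\Leftrightarrow$(iii)$\Leftrightarrow$(iv)$\Rightarrow$(v)$\Rightarrow$(ii)}. The five properties are equivalent under \eqref{add}, or under the sum rule
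\begin{equation}\label{sr}
\partial_\eps f(x)=\bigcap_{\eta>0}\cl\Sigma_{\eps+\eta}(x)\qquad(x\in\dom f,\ \eps\ge0).
\end{equation}
\end{theorem}

\subsection{Evaluation Functionals and Envelopes}

We use the standard linearization by evaluations. Define $e(x)(l):=l(x)$ and $S:=e(X)$. The linear span $E$ of $S$ is the topological dual of $\LL$, and we give it the weak topology.

An $\HH$-convex function $f\not\equiv+\infty$ depends only on $e(x)$, so we regard it as a function on $S$. Its \emph{envelope}
\[
\tilde f(z):=\sup_{l\in\LL}\big(z(l)-f^*(l)\big),\qquad z\in E,
\]
is the largest lower semicontinuous convex function on $E$ not exceeding $f$ on $S$, and $\tilde f|_S=f$. Conversely, the restriction to $S$ of a proper lower semicontinuous convex function on $E$ is $\HH$-convex. For a function, $\cl$ denotes the lower semicontinuous hull.

\begin{proposition}\label{translate}
For an admissible family, each of \eqref{add}, \eqref{sr} and $\tilde f=\sum_i\tilde f_i$ is equivalent to $f^*=\cl g$. In particular, they all follow from $f^*=g$.
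\end{proposition}

\begin{proof}
The set $\sum_i\epi f_i^*$ lies between the strict epigraph and the epigraph of $g$. Its closure is therefore $\epi\cl g$, which settles \eqref{add}.

Fix $x\in\dom f$ and put $\rho(l):=g(l)+f(x)-l(x)$. This is the infimum, over all decompositions $l=\sum_il_i$, of the sum of the nonnegative numbers $f_i^*(l_i)+f_i(x)-l_i(x)$. Hence $\{\rho<\eps\}\subset\Sigma_\eps(x)\subset\{\rho\le\eps\}$, and the right-hand side of \eqref{sr} equals $\{\cl\rho\le\eps\}$. The left-hand side is the $\eps$-sublevel set of $l\mapsto f^*(l)+f(x)-l(x)$. Both functions are nonnegative, so \eqref{sr} says that they coincide.

Finally, $g\ge f^*$, both functions are proper and convex, and $f^*$ is lower semicontinuous. Their conventional conjugates on $E$ are $\sum_i\tilde f_i$ and $\tilde f$, respectively. The Fenchel--Moreau theorem gives the remaining equivalence.
\end{proof}

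From now on, except in Example~\ref{infinite}, we assume $d:=\dim\LL<\infty$. Thus $E\cong\R^d$. We put $T:=\cl S$.

For a function $\varphi$ on a subset of $E$, let $\co\varphi(z)$ be the infimum of $\sum_i\la_i\varphi(y_i)$ over all convex combinations $z=\sum_i\la_iy_i$, and let $\clco\varphi:=\cl\co\varphi$. By the usual Carath\'eodory reduction, one can pass to an affinely independent subfamily of the $y_i$ without changing $z$ or increasing the sum. We also use \cite[Theorem 7.5]{Roc}: if $\varphi$ is proper and convex and $r\in\ri\dom\varphi$, then
\begin{equation}\label{radial}
\cl\varphi(z)=\lim_{n\to\infty}\varphi\big((1-\tfrac1n)z+\tfrac1nr\big)\qquad(z\in E).
\end{equation}

We identify $E$ with the hyperplane of height $1$ in the Euclidean space $V:=E\times\R$. Directions in $E$ are then vectors of height $0$. The symbols $\lin$ and $\cone$ denote linear and convex conical hulls in $V$, and $\hT:=\{ty:t>0,\ y\in T\}$. A \emph{flat} is an affine subspace of $E$. Flats $E_1,\dots,E_r$ are \emph{independent} if the sum $\sum_j\lin E_j$ is direct. In that case no two of them share a point or a direction.

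\section{Radon-Closed Sets}\label{S3}

\begin{definition}
A set $Y\subset E$ is \emph{Radon-closed} if $z\in Y$ whenever $\co A\cap\co B=\{z\}$ for finite sets $A,B\subset Y$. An \emph{empty simplex} of $Y$ is an affinely independent set $A$ with $Y\cap\co A=A$.
\end{definition}

The intersection of a Radon-closed set with a convex set is Radon-closed. Throughout this section, $T\subset E$ is any closed Radon-closed set. In terms of cones, the definition says that $z\in\hT$ whenever $A,B\subset\hT$ are finite and $\cone A\cap\cone B=\R_+z\neq\{0\}$.

\subsection{Empty Simplices}

The next proposition shows that a single convex combination computes the convex hulls of all convex functions restricted to $T$. Its existence part uses the quadratic lifting familiar from Delaunay triangulations.

\begin{proposition}\label{least}
Each $z\in\co T$ has a unique representation $z=\sum_{a\in A_z}\la_aa$ as a convex combination, with positive weights, of an empty simplex $A_z$ of $T$. Moreover,
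\begin{enumerate}
\item if $B\subset T$ is finite and $z\in\co B$, then $A_z\subset\co B$;
\item $\co(\Phi|_T)(z)=\sum_{a\in A_z}\la_a\Phi(a)$ for every convex $\Phi:E\to\R\cup\{+\infty\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z\in\co B$, with $B\subset T$ finite. Among the convex combinations of points of $T\cap\co B$ representing $z$, minimize $\sum\la_a|a|^2$. By compactness and Carath\'eodory reduction, the minimum is attained with positive weights on an affinely independent set $A$. Suppose that $s=\sum\gamma_aa\in(T\cap\co A)\setminus A$. For small $t>0$, replacing $\la_a$ by $\la_a-t\gamma_a$ and giving $s$ the weight $t$ strictly decreases the sum. Thus $A$ is an empty simplex contained in $\co B$.

Let $A'$ be another empty simplex with $z\in\ri\co A'$, and let $v$ be a vertex of the polytope $\co A\cap\co A'$. The faces of $\co A$ and $\co A'$ having $v$ in their relative interiors meet only at $v$, since otherwise $v$ would be the midpoint of a segment in both. Hence $v\in T$, and so $v\in A\cap A'$. It follows that $z\in\co(A\cap A')$, which forces $A=A'$. This proves uniqueness and (i).

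For (ii), it suffices to compare with a convex combination $z=\sum_{b\in B}\beta_bb$, where $B\subset T\cap\dom\Phi$ is affinely independent. Let $h$ be an affine function equal to $\Phi$ on $B$. Then $\Phi\le h$ on $\co B\supset A_z$, so $\sum\la_a\Phi(a)\le h(z)=\sum\beta_b\Phi(b)$.
\end{proof}

\subsection{Structure of Closed Radon-Closed Sets}

We start with a consequence of the standard Ramsey argument which produces alternating Radon partitions; cf. \cite{BarSob}.

\begin{lemma}\label{ramsey}
An infinite Radon-closed set $Y\subset E$, closed or not, has infinitely many points on some line.
\end{lemma}

\begin{proof}
Let $F$ be a flat of least dimension $k$ such that $Y\cap F$ is infinite, and suppose $k\ge2$. Choose inductively $c_1,c_2,\ldots\in Y\cap F$ so that any $k+1$ of them are affinely independent. By Ramsey's theorem, we may assume that all determinants $\det(c_{n_0},\dots,c_{n_k})$ with $n_0<\dots<n_k$, computed in $\lin F$, have the same sign. By Cramer's rule, the coefficients of the linear dependence among $c_1,\dots,c_{k+1},c_n$ then alternate in sign for every $n>k+1$.

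Put $A:=\{c_{k+1},c_{k-1},\dots\}$ and $B:=\{c_k,c_{k-2},\dots\}$, so that $|A|\le k$ and $|B|\le k-1$. The sets $\co A$ and $\co(B\cup\{c_n\})$ meet in a single point $z_n$, in which $c_n$ has positive weight. All $z_n$ lie in the finite set $Y\cap\aff A$, so some value $z$ occurs infinitely often. The corresponding $c_n$ lie in $\aff(B\cup\{z\})$, whose dimension is less than $k$. This is a contradiction.
\end{proof}

Call a line \emph{rich} if it contains infinitely many points of $T$. Call a flat $F$ of dimension at least $2$ \emph{rich} if $T\cap F$ has nonempty interior in $F$.

If $\ell$ is a rich line and $0\ne w\in\lin\ell$, then infinitely many rays of $\hT\cap\lin\ell$ lie on one side of $\R w$. Thus there is $p\in\lin\ell\setminus\R w$ such that
\begin{equation}\label{side}
p+sw\in\hT\quad\text{for infinitely many }s\in\R.
\end{equation}
Two such values $s>s'$ express $w$ as the difference of the linearly independent vectors $(p+sw)/(s-s')$ and $(p+s'w)/(s-s')$ of $\hT$.

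\begin{lemma}\label{signs}
Let $F$ be a maximal rich flat and $W:=\lin F$. Let $B\subset\hT$ be linearly independent, with $W\cap\lin B=\R w\ne\{0\}$. Then the nonzero coordinates of $w$ with respect to $B$ all have the same sign.
\end{lemma}

\begin{proof}
Otherwise $w=b^+-b^-$, where $b^\pm$ are positive combinations of disjoint nonempty sets $B^\pm\subset B$. Neither $b^+$ nor $b^-$ is a multiple of $w$, so $b^\pm\notin W$. We claim that
\begin{equation}\label{new}
u+b^-\in\hT\quad\text{whenever $u,u'\in\hT\cap W$ are linearly independent and }u-u'=w.
\end{equation}
Suppose $\alpha u+q^-=\alpha'u'+q^+$ with $q^\pm\in\lin B^\pm$. Then $\alpha u-\alpha'u'=q^+-q^-=tw$ for some $t$, whence $\alpha=\alpha'=t$ and $q^\pm=tb^\pm$. So $\cone(\{u\}\cup B^-)$ and $\cone(\{u'\}\cup B^+)$ meet exactly in the ray through $u+b^-=u'+b^+$. This proves \eqref{new}.

We now show that $\hT$ contains a nonempty open subset of $W\oplus\R b^-$, which contradicts the maximality of $F$.

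\textbf{Case 1: $\dim F\ge2$.} Let $U\subset\hT\cap W$ be a nonempty cone which is open in $W$. The set $U':=\{u\in U\setminus\R w:u-w\in U\}$ is open in $W$. It is nonempty, as it contains all large multiples of any point of $U\setminus\R w$. By \eqref{new}, $\{t(u+b^-):t>0,\ u\in U'\}$ is the required open set.

\textbf{Case 2: $\dim F=1$.} Take $p$ as in \eqref{side}. By \eqref{new}, $p+sb^+-s'b^-\in\hT$ for any two values $s>s'$ in \eqref{side}. The vectors $p,b^+,b^-$ form a basis of $W\oplus\R b^-$, so the plane $\Pi:=p+\lin\{b^+,b^-\}$ misses the origin. Hence $\hT\cap\Pi$ contains the crossing point of any two crossing segments with endpoints in $\hT\cap\Pi$. In the coordinates $(s,s')$, it also contains a grid $I\times J$ with $|I|=|J|=4$.

For a finite set $I\subset\R$, let $I'$ be obtained by inserting the midpoints of consecutive elements and deleting the two extreme elements. If $\hT\cap\Pi$ contains a grid $I\times J$, it contains $I'\times J'$. Indeed, the centre of a cell is the crossing point of its diagonals, and the segment joining the centres of adjacent cells crosses their common edge at its midpoint. Iteration gives a dense subset of the central cell of the original grid. This cell lies at positive height, where $\hT$ is closed, so it is contained in $\hT$. The cone over its interior is the required open set.
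\end{proof}

Let $K$ be a closed convex set with nonempty interior in a flat. A closed half-space of this flat is \emph{tangent} to $K$ if it is the only supporting half-space at some boundary point of $K$. The set $K$ is the intersection of its tangent half-spaces \cite[Theorem 18.8]{Roc}.

\begin{theorem}\label{structure}
There are independent flats $E_1,\dots,E_r$ $(r\ge0)$ of positive dimension with the following properties.
\begin{enumerate}
\item Each $T\cap E_j$ is infinite, every rich line lies in some $E_j$, and $T\setminus\bigcup_jE_j$ is finite.
\item If $\dim E_j\ge2$, the non-isolated points of $T$ in $E_j$ form a closed convex set $K_j$ with nonempty interior in $E_j$. Each half-space tangent to $K_j$ omits at most one point of $T\cap E_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take all maximal rich flats, and first prove that they are independent. Let $F$ be one of them, $W:=\lin F$, and let $\ell\not\subset F$ be a rich line. We claim that, for finite $D\subset\hT$,
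\begin{equation}\label{ind}
W\cap\lin D=\{0\}\quad\Longrightarrow\quad W\cap(\lin D+\lin\ell)=\{0\}.
\end{equation}
If not, replace $D$ by a minimal subset for which the second intersection is nonzero. Then $D$ is linearly independent modulo $\lin\ell$, and the intersection is a line $\R w$. (When $D=\emptyset$, the latter follows from $\ell\not\subset F$.) Write $w=v+w'$ with $v\in\lin\ell$ and $w'\in\lin D$. Here $v\ne0$. By \eqref{side}, $v=c-c'$ for a basis $c,c'\in\hT$ of $\lin\ell$. The set $B=D\cup\{c,c'\}$ contradicts Lemma~\ref{signs}.

Repeated use of \eqref{ind} shows that the span of all rich lines not contained in $F$ meets $W$ only at $0$. Any other maximal rich flat $F'$ lies in this span. This is clear if $F'$ is a line. Otherwise, use the lines of $F'$ through an interior point of $T\cap F'$ outside $F$. So the maximal rich flats are independent, and in particular there are finitely many.

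(i) Only the last assertion needs proof. Suppose that $c_1,c_2,\dots$ are distinct points of $T\setminus\bigcup_jE_j$. Each $E_j$ is defined by finitely many affine equations. After passing to a subsequence, there is therefore, for each $j$, an affine function which vanishes on $E_j$ and is positive at every $c_n$. Then $T\cap\co\{c_1,c_2,\dots\}$ is an infinite Radon-closed set disjoint from all $E_j$. Lemma~\ref{ramsey} yields a rich line contained in no $E_j$, which is impossible.

(ii) By (i), $T\cap E_j$ is open in $T$, and we may work inside $E_j$. Let $O\ne\emptyset$ be the interior of $T\cap E_j$ in $E_j$. For $p\in T\cap E_j$, consider the open set $O_p:=\{(1-t)o+tp:o\in O,\ 0<t<1\}$. We have
\begin{equation}\label{caps}
O_p\cap O_q\subset O\qquad(p\ne q).
\end{equation}
Indeed, a point of $O_p\cap O_q$ off the line $pq$ is the only common point of two segments $[p,o]$ and $[q,o']$ with $o,o'\in O$, so it belongs to $T$. Such points are dense in $O_p\cap O_q$, and $T$ is closed.

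If $p\in K_j$ and $z\in O_p$, then $z\in O_q$ for all $q\in T$ sufficiently close to $p$. Thus $O_p\subset O$ by \eqref{caps}. Since $O\subset K_j$ and $K_j$ is closed, $O$ is convex and $K_j=\cl O$.

Finally, suppose that the half-space tangent to $K_j$ at $k$ omits $p\in T\cap E_j$. The ray $k+\R_+(k-p)$ meets $O$, since otherwise separating it from $O$ would give a second supporting half-space at $k$. Hence $k\in O_p$. As $k\notin O$, \eqref{caps} allows at most one such $p$.
\end{proof}

\begin{remark}\label{conseq}
Let $\dim E_j\ge2$. We shall use two consequences of part (ii).
\begin{enumerate}
\item No three points of $(T\cap E_j)\setminus K_j$ are collinear. A tangent half-space omitting the middle one would omit one of the others.
\item If $p_n\in T\cap E_j$, $0<\la_n\to0$ and $\la_np_n\to u\ne0$, then $u$ is a recession direction of $K_j$. Indeed, each tangent half-space contains $p_n$ for all large $n$.
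\end{enumerate}
\end{remark}

\section{Zero Duality Gap Without the Additivity Assumption}\label{S4}

We return to $S=e(X)$ and $T=\cl S$. The two geometric conditions are the following.
\begin{itemize}
\item[(G1)] If $C,D\subset E$ are compact convex sets and $S\cap C\cap D\ne\emptyset$, then
\[
\clco(S\cap C)\cap\clco(S\cap D)=\clco(S\cap C\cap D).
\]
\item[(G2)] If $T$ contains two half-lines with the same direction $u$, and $x\in T$ is not coplanar with them, then $x+tu\in T$ for all sufficiently large $t$.
\end{itemize}
Condition (G2) is void if $S$ is bounded or $d\le2$. It also holds if $T$ is convex.

\begin{proposition}\label{G1radon}
Condition \textup{(G1)} implies that $T$ is Radon-closed. If $S$ is closed, the converse holds.
\end{proposition}

\begin{proof}
Let $A,B\subset T$ be finite with $\co A\cap\co B=\{z\}$. Passing to subsets, assume that $z$ lies in both relative interiors. Then $\aff A\cap\aff B=\{z\}$. Fix $b\in B$, and put $P:=\co(A\cup\{b\})$ and $Q:=\co B$. If $(1-t)a+tb\in Q$ with $a\in\co A$ and $0\le t<1$, then $a\in\aff B$, so $a=z$. Hence $P\cap Q=[z,b]$.

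For $\delta>0$, the closed $\delta$-neighbourhoods $P_\delta$ and $Q_\delta$ have a common point in $S$, close to $b$. Also, $z\in\clco(S\cap P_\delta)\cap\clco(S\cap Q_\delta)$. By (G1), $z\in\co(T\cap P_\delta\cap Q_\delta)$. Letting $\delta\downarrow0$, we get $z\in\co(T\cap[z,b])$ by Carath\'eodory's theorem and compactness. Therefore $z\in T$.

Conversely, let $S=T$ be Radon-closed. The sets $\co(S\cap C)$ and $\co(S\cap D)$ are compact. If $z$ belongs to both, then $A_z\subset S\cap C\cap D$ by Proposition~\ref{least}(i).
\end{proof}

\subsection{Sum Rule for Envelopes}

Proposition~\ref{least} makes convex hulls additive. To pass to closed convex hulls, we must control points escaping to infinity and points of $T\setminus S$. We treat these in turn, with $E_j$ and $K_j$ as in Theorem~\ref{structure}.

\begin{lemma}\label{bound}
Let $T$ be Radon-closed and satisfy \textup{(G2)}. There is a $c>0$ such that
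\[
\sum_{a\in A}\la_a|a|\le c\,\Big|\sum_{a\in A}\la_aa\Big|
\]
for all empty simplices $A$ of $T$ and all $\la_a\ge0$, the norms being taken in $V$.
\end{lemma}

\begin{proof}
Otherwise there are empty simplices $\{a_{1,n},\dots,a_{k,n}\}$ and numbers $\la_{i,n}\ge0$ such that $\la_{i,n}a_{i,n}\to v_i$, $\sum_i|v_i|=1$ and $\sum_iv_i=0$. The heights of the $v_i$ are nonnegative, hence zero. If $v_i\ne0$, then $|a_{i,n}|\to\infty$. Along a subsequence, the points $a_{i,n}$ then lie in a fixed $E_{j(i)}$, and $v_i\in\lin E_{j(i)}$. Choose $j$ such that $I:=\{i:v_i\ne0,\ j(i)=j\}$ is nonempty. By independence, $\sum_{i\in I}v_i=0$, so $|I|\ge2$.

If $E_j$ is a line, two of the sequences tend to opposite ends of it. A fixed point of $T\cap E_j$ is eventually strictly between them, contrary to emptiness.

Let $\dim E_j\ge2$. By Remark~\ref{conseq}(ii), the $v_i$, $i\in I$, are recession directions of $K_j$. Hence $K_j+\R u=K_j$ for some $u\ne0$. At most one vertex of an empty simplex lies in $K_j$, so $(T\cap E_j)\setminus K_j$ is unbounded. If $\dim E_j=2$, this is impossible, because $K_j$ has at most two tangent half-planes. If $\dim E_j\ge3$, take $x\in(T\cap E_j)\setminus K_j$ and two lines in $K_j$, with direction $u$, which are not coplanar with $x$. By (G2), $x+tu\in T$ for all large $t$. These points are not isolated, so they lie in $K_j$. Then $x\in K_j$, a contradiction.
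\end{proof}

\begin{proposition}\label{closedcase}
Let $T$ be Radon-closed and satisfy \textup{(G2)}. Let $\Phi,\Psi$ be proper functions on $E$ with $\Phi=\clco(\Phi|_T)$ and $\Psi=\clco(\Psi|_T)$, both finite at some $x\in T$. Then
\[
\clco\big((\Phi+\Psi)|_T\big)=\Phi+\Psi.
\]
\end{proposition}

\begin{proof}
Denote the left-hand side by $\Theta$. Clearly $\Theta\ge\Phi+\Psi$, with equality on $T$ and outside $\clco T$. Affine functions on $E$ extend to linear functions on $V$. Taking suprema of affine minorants, we extend $\Phi,\Psi,\Theta$ to lower semicontinuous sublinear functions on $V$. Put $\Gamma:=\cl\hT$.

\textbf{Step 1.} \emph{Every $z\in\clco T$ is a finite sum $\sum_iv_i$, with $v_i\in\Gamma$, such that $\sum_i\Phi(v_i)\le\Phi(z)$ and $\sum_i\Psi(v_i)\le\Psi(z)$.}

Fix $z_0\in\ri\co T$ and put $z_n:=(1-\frac1n)z+\frac1nz_0\in\co T$. Write $z_n=\sum_{i=0}^dv_{i,n}$, where the $v_{i,n}$ are the terms $\la_aa$ of Proposition~\ref{least}, padded with zeros. By Lemma~\ref{bound}, we may assume $v_{i,n}\to v_i\in\Gamma$.

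Let $P$ be the maximum of finitely many affine minorants of $\Phi$. The function $\co(P|_T)$ is proper, with domain $\co T$. Proposition~\ref{least}(ii) and \eqref{radial} give
\[
\sum_iP(v_i)=\lim_n\co(P|_T)(z_n)=\clco(P|_T)(z)\le\Phi(z).
\]
These functions $P$ are directed upwards, with supremum $\Phi$ on $V$. Hence $\sum_i\Phi(v_i)\le\Phi(z)$. The same vectors $v_i$ work for $\Psi$.

\textbf{Step 2.} \emph{$\Theta\le\Phi+\Psi$ on $\Gamma$.}

This is clear on $\hT\cup\{0\}$. Let $u\in\Gamma\setminus\{0\}$ have height zero, with $\Phi(u)$ and $\Psi(u)$ finite. By sublinearity, the domains of $\Phi$ and $\Psi$ are stable under adding $\R_+u$. It suffices to find
\begin{equation}\label{y}
y\in E\cap\dom\Phi\cap\dom\Psi\quad\text{and}\quad t_n\to+\infty\quad\text{with}\quad y+t_nu\in T,
\end{equation}
because then $\Theta(u)\le\liminf_n(\Phi+\Psi)(u+y/t_n)\le\Phi(u)+\Psi(u)$.

By Theorem~\ref{structure}(i), there is a $j$ such that $u=\lim_n\la_np_n$, with $0<\la_n\to0$ and $p_n\in T\cap E_j$. We claim that $T\cap E_j\cap\dom\Phi$ is unbounded. The points $x+nu$ belong to $E\cap\dom\Phi\subset\clco(T\cap\dom\Phi)$. So $u$ is a limit of nonnegative combinations of points of $T\cap\dom\Phi$. By Proposition~\ref{least}(i), we can take these combinations over empty simplices contained in $\dom\Phi$. By Lemma~\ref{bound}, their terms converge along a subsequence. The limits have height zero and sum $u$. Along a further subsequence, each nonzero limit comes from vertices tending to infinity within one flat $E_k$, and it belongs to $\lin E_k$. Since $0\ne u\in\lin E_j$, independence forces $k=j$ at least once. This proves the claim, and the same holds for $\Psi$.

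If $E_j$ is a line, both domains meet it. Any point $y\in E_j$ far enough in the direction $u$ then satisfies \eqref{y}.

Let $\dim E_j\ge2$. By Remark~\ref{conseq}(ii), $u$ is a recession direction of $K_j$. The set $T\cap E_j\cap\dom\Phi$ is infinite and Radon-closed. By Lemma~\ref{ramsey} and Remark~\ref{conseq}(i), it contains a point $p\in K_j$. Similarly, there is $q\in K_j\cap\dom\Psi$. If $x$ is not coplanar with $p+\R_+u$ and $q+\R_+u$, then (G2) gives \eqref{y} with $y=x$. Otherwise, one of the three lines with direction $u$ through $x,p,q$ lies weakly between the other two.
\begin{itemize}
\item If it is the line through $x$, it meets $[p,q]\subset K_j$, and we take $y=x$.
\item If it is the line through $p$, it meets $[x,q]\subset\dom\Psi$, and we take $y=p+tu$ with $t$ large.
\item The case of $q$ is symmetric.
\end{itemize}

Combining the two steps, we obtain $\Theta(z)\le\sum_i\Theta(v_i)\le\Phi(z)+\Psi(z)$ for all $z\in\clco T$.
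\end{proof}

\begin{lemma}\label{missing}
Under \textup{(G1)}, every admissible pair $f_1,f_2$ satisfies $\tilde f\le\tilde f_1+\tilde f_2$ on $T$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $C$ be compact and convex, $D$ closed and convex, and $x\in S\cap C\cap D$. We show that
\begin{equation}\label{local}
\clco(S\cap C)\cap\cl(S\cap D)\subset\cl(S\cap C\cap D).
\end{equation}
Let $v\ne x$ belong to the left-hand side. Put $D_\delta:=D\cap\co(\{x\}\cup B_\delta(v))$, where $B_\delta(v)$ is the closed ball. By (G1), $v\in\clco(S\cap C\cap D_\delta)$. So there is $s_\delta\in S\cap C\cap D_\delta$ with $\langle s_\delta-x,v-x\rangle\ge|v-x|^2-\delta$. Write $s_\delta=x+t_\delta(v_\delta-x)$, with $t_\delta\in[0,1]$ and $v_\delta\in B_\delta(v)$. As $\delta\downarrow0$, the inequality forces $t_\delta\to1$, and so $s_\delta\to v$.

\textbf{Step 2.} Fix $i\in\{1,2\}$ and define $\varphi(v):=\sup_{\delta>0}\inf_{S\cap B_\delta(v)}f_i$ for $v\in T$. We show that $\varphi=\tilde f_i$ on $T$. Note that $\varphi$ is lower semicontinuous, $\varphi\ge\tilde f_i$ on $T$, and $\clco\varphi=\tilde f_i$.

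First, $\co\varphi=\varphi$ on $T$. To see this, let $v=\sum_k\la_ky_k\in T$ be a convex combination of affinely independent points of $\dom\varphi$. Given $\eps>0$, choose an affine function $h$ with $h(y_k)=\varphi(y_k)+\eps$. Let $C$ be the intersection of $\{\tilde f_i\le h\}$ with a closed ball containing the $y_k$ in its interior. Then $y_k\in\cl(S\cap C)$ for all $k$. By \eqref{local} with $D=E$, $v\in\cl(S\cap C)$. Hence $\varphi(v)\le h(v)=\sum_k\la_k\varphi(y_k)+\eps$, as required.

Now let $v\in T$ and $z_0\in\ri\dom\co\varphi$. Choose a finite set $B\subset T$ with $v,z_0\in\co B$, and put $z_n:=(1-\frac1n)v+\frac1nz_0$. By \eqref{radial} and Proposition~\ref{least}, applied to $\Phi=\co\varphi$,
\[
\tilde f_i(v)=\lim_n\co\varphi(z_n)=\lim_n\sum_{a\in A_{z_n}}\la_a\varphi(a),\qquad A_{z_n}\subset T\cap\co B.
\]
Pass to a subsequence along which the number of vertices is constant and the vertices and weights converge. The function $\varphi$ is lower semicontinuous and bounded below on the compact set $T\cap\co B$. So the last limit is at least $\co\varphi(v)=\varphi(v)$.

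\textbf{Step 3.} The assertion of the lemma is trivial on $S$. Let $v\in T\setminus S$, with both $\tilde f_i(v)$ finite. Take $x\in\dom f\subset S$ and $\eps>0$. Choose affine functions $h_i$ with $h_i(x)=f_i(x)$ and $h_i(v)=\tilde f_i(v)+\eps$. Let $C_i$ be the intersection of $\{\tilde f_i\le h_i\}$ with a closed ball containing $x$ and $v$ in its interior. By Step 2, $v\in\cl(S\cap C_i)$ for $i=1,2$. By \eqref{local}, $v\in\cl(S\cap C_1\cap C_2)$. Therefore $\tilde f(v)\le h_1(v)+h_2(v)$, and we let $\eps\downarrow0$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{main}
Let $\LL$ be a finite dimensional vector space of real functions on a nonempty set $X$. The following assertions are equivalent:
\begin{itemize}
\item[\textup{(a)}] the five properties in Theorem~\ref{old} are equivalent for every admissible family;
\item[\textup{(b)}] property \textup{(v)} implies property \textup{(iv)} for every admissible pair of indicator functions;
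\item[\textup{(c)}] conditions \textup{(G1)} and \textup{(G2)} hold;
\item[\textup{(d)}] the additivity property \eqref{add}, or equivalently the sum rule \eqref{sr}, holds for every admissible family.
\end{itemize}
If $S$ is closed, \textup{(G1)} can be replaced by the condition that $S$ is Radon-closed. If $S$ is compact, this condition alone is equivalent to \textup{(a)--(d)}.
\end{theorem}

\begin{proof}
The implication (d)$\Rightarrow$(a) is Theorem~\ref{old}, and (a)$\Rightarrow$(b) is trivial.

(c)$\Rightarrow$(d). By Proposition~\ref{G1radon}, $T$ is Radon-closed. Let $f_1,f_2$ be admissible. Since $S\subset T$, we have $\tilde f_i=\clco(\tilde f_i|_T)$. Lemma~\ref{missing} and Proposition~\ref{closedcase} give
\[
\tilde f\le\clco\big((\tilde f_1+\tilde f_2)|_T\big)=\tilde f_1+\tilde f_2\le\tilde f.
\]
Sums of $\HH$-convex functions are $\HH$-convex, so $\tilde f=\sum_i\tilde f_i$ follows for every $m$ by induction. Now apply Proposition~\ref{translate}.

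(b)$\Rightarrow$(c). Let $C_1,C_2$ be closed convex sets with $S\cap C_1\cap C_2\ne\emptyset$. The indicator functions $f_i$ of $S\cap C_i$ form an admissible pair, and $\tilde f_i$ is the indicator function of $\clco(S\cap C_i)$. If $g$ is lower semicontinuous, then (b) and Proposition~\ref{translate} yield
\begin{equation}\label{sets}
\clco(S\cap C_1)\cap\clco(S\cap C_2)=\clco(S\cap C_1\cap C_2).
\end{equation}
When the $C_i$ are compact, $g$ is finite and convex, hence continuous. This proves (G1). In particular, $T$ is Radon-closed and Theorem~\ref{structure} applies.

Suppose that (G2) fails for a point $x$ and two half-lines with direction $u$. The half-lines lie on distinct parallel rich lines. By independence, both lie in one flat $E_j$. Then $\dim E_j\ge2$, and $u$ is a recession direction of $K_j$. The line $x+\R u$ misses $K_j$, since otherwise $x+tu\in K_j$ for all large $t$.

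If $x\in E_j$, then $x$ is isolated in $T$, so $x\in S$. By Remark~\ref{conseq}(i), the line $x+\R u$ contains at most two points of $T$. If $x\notin E_j$, replace $x$ by a nearby point of $S\setminus E_j$. The line $x+\R u$ then misses $E_j$, and it is not rich, because all rich lines with direction $u$ lie in $E_j$. In both cases,
\[
x\in S,\qquad T\cap(x+\R u)\text{ is finite},\qquad\dim\aff(E_j\cup\{x\})\ge3.
\]

Let $\pi$ be the projection along $u$. Then $\pi(x)\notin\pi(K_j)$, and $\pi(K_j)$ is not contained in a line through $\pi(x)$. Hence there are small polytopes $P_1,P_2\subset K_j$, with nonempty interior in $E_j$, such that no line through $\pi(x)$ meets both $\pi(P_1)$ and $\pi(P_2)$. The polyhedra
\[
C_i:=\co(\{x\}\cup P_i)+\R_+u\qquad(i=1,2)
\]
therefore satisfy $C_1\cap C_2=x+\R_+u$.

Since $T\cap E_j$ is open in $T$, the set $S\cap(P_i+\R_+u)$ is dense in $P_i+\R_+u$. Together with $x\in S$, this gives $\clco(S\cap C_i)=C_i$. Thus $f_1^*$ and $f_2^*$ are support functions of polyhedra. Their infimal convolution is proper and polyhedral \cite[Corollary 19.3.4]{Roc}, hence lower semicontinuous. So \eqref{sets} holds. But its left-hand side is a half-line and its right-hand side is bounded. This contradiction proves (G2).

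The last two assertions follow from Proposition~\ref{G1radon}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Under (G1) and (G2), we have $f^*=\cl g$ for every admissible family. Hence zero duality gap holds if and only if $g$ is lower semicontinuous at the single point $0$.
\item Neither condition can be omitted. The union of a plane in $\R^3$ and a point outside it is closed and Radon-closed, but violates (G2). The set $S=\mathbb Q^2$ has convex closure, but violates (G1): take two half-discs centred at $0$ which meet along a diameter of irrational slope.
\end{enumerate}
\end{remark}

For arbitrary $S$, Radon-closedness of $T$ alone also has an exact meaning in terms of duality.

\begin{proposition}\label{finite}
The set $T$ is Radon-closed if and only if zero duality gap holds for every family $f_i=\Phi_i\circ e$ with $\Phi_i:E\to\R$ convex. In that case all five properties in Theorem~\ref{old} hold for every such family, and the infimal convolution is exact.
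\end{proposition}

\begin{proof}
Let $T$ be Radon-closed. The proper convex functions $\varphi_i:=\co(\Phi_i|_T)$ have the common domain $\co T$. By Proposition~\ref{least}(ii), $\sum_i\varphi_i=\co((\sum_i\Phi_i)|_T)$. Since the $\Phi_i$ are continuous, $\varphi_i^*=f_i^*$ and $(\sum_i\varphi_i)^*=f^*$. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the exact infimal convolution of the conjugates \cite[Theorem 16.4]{Roc}. This gives property (iv), and hence all five.

Conversely, let $A,B\subset T$ be finite, with $\co A\cap\co B=\{z\}$ and $z\notin T$. Let $\Phi_1$ and $\Phi_2$ be the distance functions of $\co A$ and $\co B$. Their sum is coercive and vanishes only at $z$, so $\inf_Xf>0$. On the other hand, $f_i^*(l)\ge z(l)$ for $i=1,2$ and all $l\in\LL$. Thus the dual value is at most $0$.
\end{proof}

\section{Applications to Particular Spaces}\label{S5}

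\begin{corollary}\label{list}
Suppose that $S$ is closed and has no isolated points. Then the assertions of Theorem~\ref{main} hold if and only if one of the following is true:
\begin{enumerate}
\item $S$ is convex;
\item $S=S_1\cup\dots\cup S_r$, where the $S_j$ lie in independent flats, and each $S_j$ is a compact convex set or a subset of a line.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (G1) and (G2). By Theorem~\ref{structure}, $S$ is the union of the sets $S\cap E_j$, each of which is collinear or equal to $K_j$. If some $K_j$ is unbounded, it contains two parallel half-lines on distinct lines. A point of $S\setminus E_j$ would then produce, by (G2), a rich line parallel to $E_j$ and outside it, contrary to independence. So $S=K_j$ in this case. Otherwise (ii) holds.

Conversely, a closed convex set is Radon-closed and satisfies (G2). In case (ii), for finite $A,B\subset S$ we have
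\[
\cone A\cap\cone B=\bigoplus_j\big(\cone(A\cap S_j)\cap\cone(B\cap S_j)\big).
\]
If this is a ray, only one summand is nonzero. Convex sets and subsets of lines are Radon-closed, and hence so is $S$. Two half-lines in $S$ with the same direction lie in the same unbounded $S_j$, hence on one line. So (G2) is void.
\end{proof}

\begin{example}[One generating function]
Let $\LL=\R\phi$, where $\phi$ is any real function on any set. Then $S$ lies on a line. If intervals $C,D$ share a point $x\in S$, their parts on either side of $x$ are nested. This gives (G1), and (G2) is void. The case $X=\R$, $\phi(x)=x^2$ is \cite[Proposition 5.7]{BBKY}.
\end{example}

\begin{example}[A convex set with outlying points]
Let $X=K\cup P\subset\R^n$ be compact, where $K$ is a nonempty compact convex set and the segment between any two distinct points of $P$ meets $K$. For instance, $K$ may be the unit ball and $P$ the $2n$ points of norm $\sqrt2$ on the coordinate axes. Let $\LL$ consist of the restrictions of linear functions, so that $S$ is a copy of $X$.

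Suppose that $\co A\cap\co B=\{z\}$ for finite $A,B\subset X$, with $z\notin K$. An open half-space containing $z$ and missing $K$ meets both $A$ and $B$. It contains at most one point of $X$. This point lies in $A\cap B$, so it equals $z$. Thus $X$ is Radon-closed, and the assertions of Theorem~\ref{main} hold.
\end{example}

\begin{example}[Two quadratic forms]
Let $\LL$ be spanned by two quadratic forms on $\R^n$. By the theorem of Dines \cite{Din}, their joint range is convex. So $S$ is a convex subset of a plane, possibly not closed. We check that every such set satisfies (G1).

Let $x\in S\cap C\cap D$ and $v\in\cl(S\cap C)\cap\cl(S\cap D)$, with $v\ne x$. If $[x,v)\subset S$, then $v\in\cl(S\cap C\cap D)$. Otherwise, convexity implies that $S$ lies in a closed half-plane bounded by the line $xv$, and that neither $S\cap C$ nor $S\cap D$ is contained in this line. Each of these two sets then contains an open triangle with base $[x,v]$ in that half-plane. The intersection of the triangles has $v$ in its closure. So the assertions of Theorem~\ref{main} hold.
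\end{example}

For the space of all quadratic forms on $\R^n$, $n\ge2$, the set $S=\{xx^T:x\in\R^n\}$ is closed, connected and not convex. It is therefore not on the list in Corollary~\ref{list}. This gives a negative answer to the question on the sum rule in \cite[Section 6, Question 1]{BBKY}. Here is an explicit pair.

\begin{example}[All quadratic forms]
Let $f_1(x):=|2x_1x_2|$, $f_2(x):=|x_1^2-x_2^2|$ and $l_0(x):=x_1^2+x_2^2$. Since $l_0^2=f_1^2+f_2^2$, we have $l_0\le f_1+f_2$, and so $l_0\in\partial_0f(0)$. With the remaining coordinates set to zero, every $l\in\LL$ satisfies
\[
\tau(l):=l(1,0)+l(0,1)=\tfrac12\big(l(1,1)+l(1,-1)\big).
\]
If $l\in\partial_\eps f_i(0)$, then $l\le f_i$ by homogeneity, whence $\tau(l)\le0$. Thus $\tau\le0$ on $\cl\Sigma_\eta(0)$ for every $\eta>0$. As $\tau(l_0)=2$, the sum rule \eqref{sr} fails.
\end{example}

Finally, the dimension assumption in Theorem~\ref{main} cannot be dropped.

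\begin{example}\label{infinite}
Let $X=[0,1]$, and let $\LL$ be the kernel in $C[0,1]$ of
\[
\sigma(l):=\tfrac12\big(l(0)+l(1)\big)-\int_0^1l.
\]
Since $\sigma$ is not finitely supported, the evaluations are linearly independent on $\LL$. Hence $S$ is Radon-closed, and it is compact.

Every continuous function $\varphi$ is $\HH$-convex. Indeed, for any $x_0$, the functional $\sigma$ takes both signs on the cone of nonnegative continuous functions vanishing at $x_0$. So $\varphi-b\in\LL$ for some $b$ in this cone.

Take $f_1(x):=x(1-x)$, $f_2:=-f_1$ and $z:=\frac12(e(0)+e(1))$. For $h\in\HH=\LL$ we have $z(h)=\frac12(h(0)+h(1))=\int_0^1h$. Hence $\tilde f_1(z)\le0$ and $\tilde f_2(z)\le-\frac16$, whereas $\tilde f(z)=0$. By Proposition~\ref{translate}, \eqref{add} fails.
\end{example}

\section{Open questions}\label{S6}

\begin{itemize}
\item[1.] Example~\ref{infinite} involves a dependence between a finitely supported measure and a diffuse one. Is there a version of (G1) and (G2), in terms of measures, which characterizes assertion (a) of Theorem~\ref{main} in infinite dimensions?
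\item[2.] Theorem~\ref{structure} does not describe the finite set $T\setminus\bigcup_jE_j$. Can the finite Radon-closed subsets of $\R^d$ be listed, as they have been for $d=2$?
\item[3.] What replaces Theorem~\ref{main} when $\LL$ is only a convex cone?
\end{itemize}

\end{document}
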